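# ADMM Finds Global Minima of Deep ReLU Networks with a Nearly Minimal Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Alternating Direction Method of Multipliers (ADMM) trains a neural network through small layerwise subproblems. Its theory leaves three problems open: 1) the limit is only known to be a critical point, 2) the general convergence rate is sublinear, and 3) guarantees of global optimality for ReLU networks need far more parameters than samples. We address all three for the backward–forward algorithm dlADMM of Wang, Li and Zhao. Consider $N$ Gaussian inputs in dimension $d\le N$ and a ReLU network of depth $L$ and width $m\le d/4$ with standard He initialization. We prove that if $md\ge N(L+\log N)^C$, then with high probability dlADMM converges linearly to a network that fits every sample exactly, for all bounded label vectors simultaneously. The objective is the square loss with two convex safeguards, both of which vanish at the initial point and at the limit. The number of parameters is optimal up to a power of $L+\log N$. The iteration bound is a polynomial in $N$ whose degree does not depend on the depth. The main tool is a gradient lower bound that holds uniformly on a large ball of weights, including at the kinks of the ReLU.

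## 1 Introduction

Deep networks can fit arbitrary labels with a number of parameters comparable to the number of samples. They are usually trained by Gradient Descent (GD). The Alternating Direction Method of Multipliers (ADMM) offers another route: it treats the output of each layer as a variable and handles each activation function by an exact scalar minimization [2]. Wang, Li and Zhao [1] developed this idea into dlADMM, which sweeps through the layers backward and then forward and needs no matrix inversion. They showed that its limit points are critical points of a relaxed training problem.

Three gaps separate such a result from a guarantee that ADMM trains the network. **1. A critical point need not fit the data.** A ReLU network whose neurons are all inactive is already critical. **2. The rate does not control the loss.** The $o(1/k)$ bound of [1] measures the distance between successive iterates. **3. Global guarantees need oversized networks.** About $N$ parameters are enough to represent $N$ labels. However, the known global result for block coordinate descent needs $N\le d$ [7], and the standard results for GD on deep ReLU networks need a layer of width at least $N$ [8], [9].

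We close these gaps for Gaussian inputs. Our contributions are as follows.

- We prove that dlADMM converges to a global minimizer of the unrelaxed training problem once $md\ge N(L+\log N)^C$. To our knowledge, this is the first guarantee of global optimality for ADMM on deep nonlinear networks. The required width is $N/d$, up to a power of $L+\log N$.
- We prove that the training loss of the actual network decreases geometrically, with fixed penalties and step sizes. Relative accuracy $\epsilon$ takes $O(N^9\log(1/\epsilon))$ iterations.
- We prove a lower bound on the first-layer gradient that is uniform over the weights, the labels, and the choice of derivative at ReLU kinks. It rests on a Gaussian decoupling argument that needs no second derivatives. It also describes the stationary points of the plain square loss.

Section 2 reviews earlier work. Section 3 states the problem and the algorithm. Section 4 presents the convergence results, and Section 5 concludes with their limitations. The longer proofs are in the supplementary materials.

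## 2 Related Work

**Alternating minimization for deep learning:** Taylor et al. [2] proposed ADMM for network training. Convergence to critical or KKT points was proved for dlADMM [1], for ADMM with smooth activations [3], and for block coordinate descent [4]. Rates in terms of the Kurdyka–Łojasiewicz exponent appear in [5]. A recent augmented Lagrangian method for orthogonal ReLU networks also has a KKT guarantee [6].

The closest result is due to Akiyama [7], who proved that a block coordinate method reaches arbitrarily small loss. That theorem requires linearly independent inputs, so that the first layer can realize any target values. It treats ReLU by adding skip connections, and its hidden-weight steps are exponentially small in the depth. We allow $N$ to be nearly $d^2$ and use the plain architecture.

**Gradient descent for overparameterized networks:** GD converges globally on deep ReLU networks of large polynomial width [8], or with one layer of width $N$ under a suitable initialization [9]. For two layers and spherical data, Oymak and Soltanolkotabi [10] require $md\gtrsim N^2$ for smooth activations and $md\gtrsim N^4/d^2$ for ReLU. They observe that $md\gtrsim N$ suffices in experiments.

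Near that threshold, the tangent kernel at initialization is well conditioned for two layers [13] and for deep networks with smooth activations [11]. The training theorem of Bombari, Amani and Mondelli [11] is for fixed depth, and it duplicates the last hidden layer and enlarges the output weights. Daniely [12] memorizes random signs with one gradient step on a two-layer network. Explicit constructions of small deep memorizers are given in [14], [15], and [16] studies the landscape over most activation regions. None of these results shows that training reaches an interpolating deep ReLU network of nearly minimal size from standard initialization.

**Proof techniques:** We control the multiplier by the primal steps as in [1], [19]. The perturbation bounds for sparse sign changes in Lemmas 1 and 2 follow the method of Allen-Zhu, Li and Song [8]. The path-length argument is in the style of [10], and the $\ell_1$ form of our gradient bound resembles the margin condition of Ji and Telgarsky [17]. Sorting coefficients into blocks comes from compressed sensing [20]. The rotation of a Gaussian pair in Lemma 3 is related to the Maurey–Pisier argument [18].

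## 3 The dlADMM Algorithm

### 3.1 The MLP Problem

| Notation | Description |
|---|---|
| $N,\ d,\ m,\ L$ | Number of samples, input dimension, hidden width, number of layers ($L\ge2$) |
| $X=(x_1,\dots,x_N),\ y$ | Inputs and labels |
| $\mathbf W=(W_1,\dots,W_L)$ | Weights, of sizes $m\times d,\ m\times m,\dots,m\times m,\ 1\times m$ |
| $z_l,\ a_l$ | Values before and after the activation in layer $l$, with $a_0=X$ |
| $\sigma$ | The ReLU, $\sigma(w)=w_+=\max(w,0)$ |
| $\ell$ | $L+\log N$ |

The forward pass $z(\mathbf W,x)$ of a Multi-Layer Perceptron (MLP) is given by $z_1=W_1x$ and $z_{l+1}=W_{l+1}\sigma(z_l)$. Its output is $f(\mathbf W,x)=z_L$. We write $\|\cdot\|$ for the Euclidean or operator norm.

Let $\mathbf W^0$ be the initial weights and let $K$ be a sufficiently large absolute constant. Set
$$\kappa=\ell^{-K},\qquad t=\kappa^{24},\qquad \varepsilon=\kappa^{25},\qquad r_0=t\sqrt m/4,\qquad \eta=N^{-3},\qquad \nu=N^8 .$$

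**Problem 1 (MLP training).** Minimize $R(z_L)+\Omega(W_1)$ subject to $z_l=W_la_{l-1}$ for $l\le L$ and $a_l=\sigma(z_l)$ for $l<L$, where
$$R(z_L)=\sum_i\varphi(z_{L,i}-y_i),\qquad \varphi(w)=\frac{w^2}2+\chi\,\frac N2\,(|w|-\ell)_+^2,$$
$$\Omega(W_1)=\frac\nu2\sum_i\big(\|(W_1-W_1^0)x_i\|-r_0\big)_+^2 .$$

Here $\chi\in\{0,1\}$. The choice $\chi=0$ gives the square loss, and $\chi=1$ steepens it for residuals larger than $\ell$. The regularizer $\Omega$ prevents the updates from switching off all the neurons of one sample. Both functions are convex, as the formulation in [1] requires.

Following [1], we penalize the hidden constraints and keep a multiplier $u$ for the last one. With both penalty parameters equal to $\nu$, the augmented Lagrangian is
$$\begin{aligned}\mathcal L={}&R(z_L)+\Omega(W_1)+\frac\nu2\sum_{l<L}\big(\|z_l-W_la_{l-1}\|_F^2+\|a_l-\sigma(z_l)\|_F^2\big)\\&+\langle u,z_L-W_La_{L-1}\rangle+\frac\nu2\|z_L-W_La_{L-1}\|^2 .\end{aligned}$$

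### 3.2 The Updates

**Algorithm 1 (dlADMM).** Start from $\mathbf W^0$, its exact forward pass, and $u^0=-\nabla R(z_L^0)$. In each iteration:

1. Backward sweep: update $z_L,W_L$. Then update $a_l,z_l,W_l$ for $l=L-1,\dots,1$.
2. Forward sweep: update $W_l,z_l,a_l$ for $l=1,\dots,L-1$. Then update $W_L,z_L$.
3. Dual step: set $u\leftarrow u+\nu(z_L-W_La_{L-1})$.

Each update uses the latest values of the other variables.

**1. Update $a_l$.** Set $a_l\leftarrow a_l-\nabla_{a_l}\mathcal L/\tau$, where $\tau=17\nu$.

**2. Update $z_l$.** Replace $z_l$ by any global minimizer of $\mathcal L$ in $z_l$. The problem separates into scalar piecewise quadratics and has a closed-form solution.

**3. Update $W_l$.** Set $W_l\leftarrow W_l-\nabla_{W_l}\mathcal L/\theta_l$, where $\theta_1=18\nu N$ and $\theta_l=m\theta_1$ for $l\ge2$.

This is the algorithm of [1] without intercepts, with the smooth term $\Omega$ included in the quadratic approximation, and with fixed constants in place of backtracking. An iteration takes $O(NLmd)$ arithmetic operations.

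## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Data and Initialization).** The inputs are independent $\mathcal N(0,I_d)$ vectors. Independently of them, $W_1^0$ has independent $\mathcal N(0,2/d)$ entries, and the other $W_l^0$ have independent $\mathcal N(0,2/m)$ entries. The labels $y\in[-1,1]^N$ are arbitrary and may depend on $X$ and $\mathbf W^0$.

**Assumption 2 (Network Size).** We have $4m\le d\le N$ and $md\ge N\ell^{52K}$.

At the smallest width allowed, the network has at most $Lmd\le N\ell^{52K+2}$ parameters. No network with fewer than $N$ parameters fits every $y\in[-1,1]^N$, because a locally Lipschitz image of a lower-dimensional space has measure zero. We do not assume coercivity or continuity of the $z_l$ update.

The letters $c,C$ denote positive absolute constants. The symbol $\Lambda$ denotes a factor $\ell^C$ that may change from line to line, where **$C$ does not depend on $K$**. Only finitely many such factors occur, and we fix $K$ last so that all of them satisfy $\Lambda\le\kappa^{-1/2}$. Assumption 2 gives $\kappa^{-52}\le m\le N$. Hence $\Lambda\le N^{1/100}$, and $\ell\ge K$ is as large as we need.

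### 4.2 Key Properties

We work in the ball
$$\mathcal B=\big\{\mathbf W:\ \|W_1-W_1^0\|_F\le\varepsilon\sqrt m,\ \ \|W_l-W_l^0\|_F\le\varepsilon\ \ (l\ge2)\big\}.$$
Sample $i$ is *interior* if $\|(W_1-W_1^0)x_i\|\le r_0$.

A *gate* is a list $D=(D_1,\dots,D_{L-1})$ of diagonal matrices with entries in $[-2,2]$. It is *$\eta$-admissible* for $z$ if $D_e=1\{z_e>0\}$ for every hidden neuron $e$ with $|z_e|>\eta$. Put
$$\delta(\mathbf W,D)=D_1W_2^\top D_2\cdots D_{L-1}W_L^\top\in\mathbb R^m .$$
Let $\partial_i(\mathbf W)$ be the convex hull of these vectors over the gates that are $\eta$-admissible for $z(\mathbf W,x_i)$.

**Property 1 (Gradient Lower Bound).** *Let $\mathbf W\in\mathcal B$. Fewer than $d/\ell^2$ samples are not interior. If $i$ is interior, then $1/\Lambda\le\|\delta\|\le\Lambda$ for all $\delta\in\partial_i(\mathbf W)$.*

*Moreover, let $b_1,\dots,b_N\in\mathbb R^m$, and suppose that for each interior $i$ we have $b_i=\alpha_i\delta_i$ with $\alpha_i\in\mathbb R$ and $\delta_i\in\partial_i(\mathbf W)$. Then $G=\sum_ib_ix_i^\top$ satisfies*
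$$\sum_i\|b_i\|\le\Lambda\sqrt{\frac Nd}\,\|G\|_F,\qquad \sum_i\|b_i\|^2\le\Lambda\frac N{d^2}\|G\|_F^2. \tag{1}$$

Property 1 limits how much the gradients of different samples can cancel. Its first inequality is what yields the optimal network size.

Let $E_k$ be the value of $\mathcal L$ at the start of iteration $k$. Let $\Delta_k$ be the total decrease of $\mathcal L$ in the two sweeps of that iteration. We call iteration $k$ *safe* if $E_k\le E_0$ and $\mathbf W^k$ lies in the ball with half the radii of $\mathcal B$.

**Property 2 (Sufficient Descent).** *We have $E_0=\frac12\sum_i(f(\mathbf W^0,x_i)-y_i)^2\le N\ell^2/2$. If iteration $k$ is safe, then*
$$0\le E_{k+1}\le E_k-\frac{\Delta_k}2,\qquad \|W_l^{k+1}-W_l^k\|_F\le2\sqrt{\frac{\Delta_k}{\theta_l}},\qquad \sum_i\big(f(\mathbf W^k,x_i)-y_i\big)^2\le6E_k,$$
*and every constraint of Problem 1 is violated by at most $C\sqrt{E_k/\nu}$ in Frobenius norm.*

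**Property 3 (Objective Bound).** *If iteration $k$ is safe, then $E_k\le\Lambda N\theta_1\Delta_k/d^2$. If also $\chi=1$, then $E_k^2\le\Lambda N\theta_1\Delta_k/d$.*

Thus an iteration can make little progress only when the objective itself is small.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-e^{-c\ell^2}$, Properties 1–3 hold for all $y\in[-1,1]^N$ simultaneously.*

The proof is in the supplementary materials. Our main result follows from these properties.

**Theorem 2 (Linear Convergence to a Global Minimum).** *Let Assumptions 1 and 2 hold and let $\chi=1$. With probability at least $1-e^{-c\ell^2}$, for every $y\in[-1,1]^N$ and every $k$, Algorithm 1 satisfies*
$$\sum_i\big(f(\mathbf W^k,x_i)-y_i\big)^2\le3\,(1-N^{-9})^k\sum_i\big(f(\mathbf W^0,x_i)-y_i\big)^2 .$$
*The iterates converge to a global minimizer of Problem 1, at which $f(\mathbf W^*,x_i)=y_i$ for all $i$ and $\Omega(W_1^*)=0$.*

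*The same conclusions hold for $\chi=0$ if, in addition, $m\ge(N/d)^2\ell^{52K}$.*

*Proof.* We show by induction that every iteration is safe. Suppose that iterations $0,\dots,n$ are safe. If $E_k=0$, then $\Delta_k=0$, so we omit such terms.

Let $\chi=1$. Property 3 gives $\sqrt{\theta_1\Delta_k}\ge\sqrt{d/N}\,\max(E_k,\sqrt{E_k})/\Lambda$. Since $\Delta_k\le2(E_k-E_{k+1})$,
$$\sum_{k\le n}\sqrt{\frac{\Delta_k}{\theta_1}}=\sum_{k\le n}\frac{\Delta_k}{\sqrt{\theta_1\Delta_k}}\le\Lambda\sqrt{\frac Nd}\int_0^{E_0}\frac{dE}{\max(E,\sqrt E)}\le\Lambda\sqrt{\frac Nd}.$$
For $\chi=0$, the first inequality of Property 3 bounds the same sum by
$$\Lambda\frac{\sqrt N}d\int_0^{E_0}\frac{dE}{\sqrt E}\le\Lambda\frac Nd .$$
In both cases the sum is at most $\Lambda\kappa^{26}\sqrt m\le\varepsilon\sqrt m/4$. By Property 2 and the choice $\theta_l=m\theta_1$ for $l\ge2$, iteration $n+1$ is safe.

The weights therefore follow a path of finite length and converge. Since $\theta_1=18N^9$ and $d^2\ge N\kappa^{-52}$, Property 3 gives $\Delta_k/2\ge N^{-9}E_k$. Hence $E_k\le(1-N^{-9})^kE_0$, and Property 2 gives the stated rate.

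The constraint violations tend to zero, so the auxiliary variables converge to the forward pass of $\mathbf W^*$. Finally, $u^k=-\nabla R(z_L^k)\to0$ and $\Omega(W_1^k)\le2E_k\to0$ by (10) below. ∎

Property 1 also applies to the square loss with neither safeguard.

**Theorem 3 (Stationary Points).** *On the event of Theorem 1, every Clarke stationary point $\mathbf W\in\mathcal B$ of $\frac12\sum_i(f(\mathbf W,x_i)-y_i)^2$ fits all interior samples exactly. In particular, it fits all but fewer than $d/\ell^2$ samples.*

*Proof.* Near $\mathbf W$, the loss is a continuous selection of finitely many polynomials, indexed by admissible gates with entries in $\{0,1\}$. Its Clarke subdifferential lies in the convex hull of their gradients [22]. Stationarity in $W_1$ thus gives $\sum_i\alpha_i\delta_ix_i^\top=0$, with $\alpha_i=f(\mathbf W,x_i)-y_i$ and $\delta_i\in\partial_i(\mathbf W)$. By (1), every $\alpha_i\delta_i$ is zero. For interior $i$ we have $\delta_i\ne0$, so $\alpha_i=0$. ∎

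## 5 Conclusion

From standard initialization, dlADMM with two convex safeguards fits arbitrary bounded labels on Gaussian inputs. It does so in polynomially many iterations, with a deep ReLU network whose size is optimal up to a power of $L+\log N$.

The result is asymptotic. The constant $K$ is large, and neither the penalty $N^8$ nor the iteration bound $N^9$ is meant as a practical prescription. All layers are trained, but the proof draws its progress from the first layer, and the later layers move little. We do not know whether the safeguards can be removed at this size. Non-Gaussian inputs and the regime $N>d^2$ also remain open.

# Supplementary Materials

## A Lemmas for the Proofs of the Properties

"With high probability" means with probability at least $1-e^{-c\ell^2}$. We write $s_1\ge s_2\ge\cdots$ for singular values and $\|\cdot\|_{\psi_2},\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms.

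We use Gaussian concentration, Bernstein's inequality, and the following standard fact [21]. For $n_1\ge n_2$, the singular values of a standard Gaussian $n_1\times n_2$ matrix lie within $\sqrt{n_2}+w$ of $\sqrt{n_1}$ with probability at least $1-2e^{-w^2/2}$. The smallest has mean at least $\sqrt{n_1}-\sqrt{n_2}$.

Set
$$p=\lfloor d/\ell^2\rfloor,\qquad q=\lfloor d/\ell^4\rfloor,\qquad r=\lfloor m/\ell^{12}\rfloor,\qquad \lambda=\ell^{-3},\qquad \zeta=\kappa^5 .$$

Let $\mathsf W$ be the block matrix with $W_{l+1}$ in position $(l+1,l)$ and zeros elsewhere. View a gate as a diagonal matrix on all neurons, with a zero at the output, and put
$$J(\mathbf W,D)=(I-\mathsf WD)^{-1}.$$
For $b>a$, its $(b,a)$ block is $W_bD_{b-1}\cdots W_{a+1}D_a$.

A *probe* is a unit vector $v$ supported on at most $\sqrt t\,m$ neurons of a single layer $l\ge2$. Let $\delta^v(\mathbf W,D)$ be the first block of $J(\mathbf W,D)^\top v$. The probe at the output gives $\delta(\mathbf W,D)$.

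Write $z^0(x)=z(\mathbf W^0,x)$, and let $D^0(x)$ be its *exact* gate, with entries $1\{z_e^0>0\}$. The symbols $J_0(x)$, $\delta_0^v(x)$ and $\delta_0(x)$ refer to $(\mathbf W^0,D^0(x))$.

An input $x$ is *regular* if the following hold for both $\omega\in\{t,\kappa^4\}$, with the factors $\Lambda$ obtained in the proof of Lemma 1.

- **(R1)** $\|z_1^0\|\le2\sqrt m$, $\|\sigma(z_l^0)\|^2\le2m$ for $l<L$, and $\|J_0\|\le\Lambda$.
- **(R2)** $\|P_IJ_0\mathsf W^0P_I\|\le\Lambda\omega^{1/4}$ for every coordinate projection $P_I$ onto at most $3\sqrt\omega\,m$ neurons.
- **(R3)** At most $6L\omega^{2/3}m$ hidden neurons have $|z_e^0|\le2\omega^{2/3}$.

Regularity depends on $x$ only through $W_1^0x$. Let $g$ be an independent standard Gaussian vector and put
$$x'=\sqrt{1-\zeta^2}\,x+\zeta g .$$
We call $x$ *typical* if it is regular, $\|x\|\le2\sqrt d$, and $\Pr_g(x'\text{ is not regular})\le e^{-\ell^2}$. For an orthogonal projection $P$ of $\mathbb R^m$, we call $x$ *$P$-spread* if $\|P\delta_0^v(x)\|\ge\lambda$ for all probes $v$.

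For a set $S$ of samples, $\Pi_S$ projects onto the span of $\{x_i:i\in S\}$. The projection $\Pi_S^0$ is onto the span of these vectors and the rows of $W_1^0$.

**Lemma 1 (Initialization).** *With high probability, the following hold.*

*(a) $\|W_l^0\|\le3$ for all $l$, and $\|X\|\le3\sqrt N$. If $|S|\le p$, the singular values of $X_S$ lie in $[\sqrt d/2,2\sqrt d]$, and $s_m(W_1^0(I-\Pi_S))\ge1/2$.*

*(b) Every $x_i$ is typical, and $|f(\mathbf W^0,x_i)|\le\ell-1$.*

*(c) Every $x_i$ has $\|\delta_0(x_i)\|\ge\lambda$. For every $P$ of corank at most $2r$, all but at most $q$ samples are $P$-spread.*

*(d) Let $|S|\le p$ and $\alpha=(\alpha_i)_{i\notin S}$. Let $T$ have rows $\alpha_i\delta_0(x_i)^\top$, and let $M=\sum_{i\notin S}\alpha_i\delta_0(x_i)x_i^\top(I-\Pi_S^0)$. Then*
$$\sum_{j>r}s_j(M)\ge\frac{\sqrt d}5\sum_{j>r}s_j(T)-\Lambda\sqrt N\,\|\alpha\| .$$

*Proof.* **(a)** Apply the singular value bound with $w=\sqrt d/10$, or $w=\sqrt m/10$ for the later layers. Take a union bound over the at most $e^{2d/\ell}$ sets $S$.

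**(b)** Let $x$ be standard Gaussian, and drop the superscript $0$. For $1\le a\le b<L$, put
$$T_{b,a}=D_bW_b\cdots D_{a+1}W_{a+1},\qquad T_{a,a}=I .$$

Condition on $x$ and on the layers below $l\ge2$, with $\sigma(z_{l-1})\ne0$, and fix $v\ne0$. Changing the sign of a row $w$ of $W_l$ flips its gate and preserves $|w\cdot v|$. Hence $\|D_lW_lv\|^2/\|v\|^2$ is the average of $m$ independent copies of $2\xi\gamma^2$, where $\xi$ is a fair bit and $\gamma$ is an independent standard Gaussian. This ratio is within $1/(10\ell)$ of $1$, except with probability $2e^{-cm/\ell^2}$.

Let $h=\lfloor m/\ell^4\rfloor$. Apply this estimate layer by layer to $\sigma(z_1)$ and to $1/10$-nets of the unit spheres of all $h$-dimensional coordinate subspaces. These nets have at most $e^{2m/\ell^3}$ points in total. Except with probability $e^{-m/\ell^3}$, we obtain $\|x\|^2/d\in[0.9,1.1]$, $\|z_1\|\le2\sqrt m$, $m/2\le\|\sigma(z_l)\|^2\le2m$, and
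$$\tfrac12\|v\|\le\|T_{b,a}v\|\le2\|v\|\quad\text{for all $v$ with at most $h$ nonzero entries.} \tag{2}$$
Splitting a vector into $\lceil m/h\rceil$ pieces gives $\|T_{b,a}\|\le4\ell^2$. This proves (R1).

For $b>a$, the $(b,a)$ block of $J_0\mathsf W$ is $W_bT_{b-1,a}$, and its two factors are independent. Restricted to fixed sets of at most $3\sqrt\omega\,m$ rows and columns, it has norm at most $\Lambda\omega^{1/4}\|T_{b-1,a}\|$, except with probability $e^{-\ell^2\sqrt\omega m}$. A union bound over the blocks and the $e^{C\ell\sqrt\omega m}$ choices of sets gives (R2).

Given the lower layers, the entries of $z_l$ are independent centered Gaussians with variance in $[1,4]$. This gives the bound on $f$, and the Chernoff bound gives (R3).

Thus $x$ is regular except with probability $e^{-2\ell^2}$. Since $x'$ is also standard Gaussian, Markov's inequality and a union bound over the samples prove (b).

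**(c)** Fix a probe $v$ in layer $l$, and take two independent inputs $x,\tilde x$. Except with probability $e^{-cm}$, their angle is at least $\pi/3$, and there is a set $I$ of $h$ first-layer neurons that are active on $x$ and inactive on $\tilde x$.

On $I$, the vector $\delta_0^v(\tilde x)$ vanishes and $\delta_0^v(x)$ equals $(T_{l-1,1}P_I)^\top W_l^\top v$. Here $W_l^\top v\sim\mathcal N(0,2I_m/m)$ is independent of $T_{l-1,1}P_I$. By (2),
$$\Pr\big(\|\delta_0^v(x)-\delta_0^v(\tilde x)\|\le8\lambda\big)\le e^{-cm/\ell^4}.$$
Given $\mathbf W^0$, the two vectors are independent and identically distributed. Markov's inequality therefore shows that, except with probability $e^{-m/\ell^5}$ over $\mathbf W^0$,
$$\sup_{w\in\mathbb R^m}\Pr\nolimits_x\big(\|\delta_0^v(x)-w\|\le4\lambda\big)\le e^{-m/\ell^5}. \tag{3}$$
A $1/N$-net of the probes has at most $e^{\Lambda\sqrt tm}$ points, so with high probability (3) holds on the whole net. The output probe and $w=0$ give the first claim of (c).

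Now fix $P$. Suppose that $x$ is regular and $\|P\delta_0^v(x)\|\le2\lambda$ for some probe $v$. Then for some $v$ in the net, $\delta_0^v(x)$ is within $3\lambda$ of the ball of radius $\Lambda$ in $\ker P$. That ball has a $\lambda$-net of size at most $e^{2r\ell}$. By (3), the event has probability at most $e^{-m/(2\ell^5)}$.

The probability that it occurs for $q$ samples is at most
$$N^qe^{-qm/(2\ell^5)}\le e^{-m^2/(4\ell^9)}.$$
The projections of corank at most $2r$ have a $1/N$-net of size $e^{Crm\ell}\le e^{Cm^2/\ell^{11}}$. A union bound finishes (c).

**(d)** Fix $S$ and a unit vector $\alpha$. Condition on $\mathbf W^0$, $X_S$ and $W_1^0X$, with all samples regular. In suitable coordinates $M=T^\top\Gamma$, where $\Gamma$ is standard Gaussian with at least $d/2$ columns. The singular value decomposition of $T$ gives
$$\mathbb E\,s_j(M)\ge s_j(T)\big(\sqrt{d/2}-\sqrt m\big)\ge s_j(T)\sqrt d/5 .$$
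The sum $\sum_{j>r}s_j(M)$ is the nuclear-norm distance from $M$ to the matrices of rank at most $r$. It is therefore Lipschitz in $\Gamma$ with constant $\|T\|_F\le\Lambda$.

By Gaussian concentration, the inequality fails with probability at most $e^{-N\ell^2}$. Take a union bound over $S$ and over an $N^{-3}$-net of the vectors $\alpha$. Passing from the net to all unit vectors changes each side by at most $1$. ∎

For a vector $z=(z_1,\dots,z_L)$ belonging to one input, define
$$\operatorname{def}(z)=\big(z_1,\ z_2-W_2\sigma(z_1),\ \dots,\ z_L-W_L\sigma(z_{L-1})\big).$$
Any two vectors $z,\tilde z$ have a *secant gate* $D$, with entries in $[0,1]$, such that $\sigma(z_l)-\sigma(\tilde z_l)=D_l(z_l-\tilde z_l)$. Where $z$ and $\tilde z$ have the same strict sign, we take $D$ equal to their exact gate. Then
$$z-\tilde z=J(\mathbf W,D)\big(\operatorname{def}(z)-\operatorname{def}(\tilde z)\big). \tag{4}$$

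We call $z$ an *$\omega$-path at $x$* if $\|z_1-z_1^0(x)\|\le\omega\sqrt m$ and the later blocks of $\operatorname{def}(z)$ have norm at most $\omega\sqrt m$. A gate is *$\omega$-close* if it differs from $D^0(x)$ on at most $2\sqrt\omega\,m$ neurons.

**Lemma 2 (Stability).** *Let $\|W_l^0\|\le3$ for all $l$. Let $x$ be regular, $\mathbf W\in\mathcal B$ and $\omega\in\{t,\kappa^4\}$.*

*(a) If $D$ is $\omega$-close, then $\|J(\mathbf W,D)\|\le\Lambda$, and $\|\delta^v(\mathbf W,D)-\delta_0^v(x)\|\le\Lambda\omega^{1/4}$ for every probe $v$.*

*(b) Every $\omega$-path satisfies $\|z-z^0(x)\|\le\Lambda\omega\sqrt m$. All but at most $\sqrt\omega\,m$ of its hidden neurons have $|z_e|>\omega$ and the sign of $z_e^0(x)$.*

*Consequently, the $2\eta$-admissible gates of an $\omega$-path are $\omega$-close, and so is the secant gate of two $\omega$-paths.*

*Proof.* **(a)** Let $I$ contain the supports of $v$ and of $Z=D-D^0$. Note that $\|Z\|\le3$. The matrix $J'=J(\mathbf W^0,D)$ satisfies
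$$J'=J_0+J_0\mathsf W^0P_IZP_IJ' .$$
Multiply on the left by $P_I$ and use (R2). This gives first $\|P_IJ'\|\le2\|J_0\|$, then $\|P_I(J'-J_0)\|\le\Lambda\omega^{1/4}$, and finally $\|J'\|\le\Lambda$. Since $\|(\mathsf W-\mathsf W^0)D\|\le2\varepsilon$, a Neumann series gives $\|J(\mathbf W,D)-J'\|\le\Lambda\varepsilon$.

**(b)** By (R1), the later blocks of $\operatorname{def}(z^0)$ have norm at most $2\varepsilon\sqrt m$. We use induction on $l$, starting from $l=0$. Suppose that layers $1,\dots,l$ contain at most $\sqrt\omega\,m$ exceptional neurons.

The first $l+1$ blocks of (4), with $\tilde z=z^0$, involve only $D_1,\dots,D_l$. We may therefore replace the later gates by those of $D^0$ and apply (a). On these blocks we obtain $\|z-z^0\|\le\Lambda\omega\sqrt m$, with the same $\Lambda$ for every $l$.

An exceptional neuron has $|z_e^0|\le2\omega^{2/3}$ or $|z_e-z_e^0|\ge\omega^{2/3}$. By (R3), the first $l+1$ layers contain at most $\Lambda\omega^{2/3}m\le\sqrt\omega\,m$ such neurons. This completes the induction. The last assertion follows because $2\eta\le\omega$. ∎

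The next lemma is the main step. A *test tuple* consists of weights $\mathbf W\in\mathcal B$, an orthogonal projection $P\preceq16W_1W_1^\top$, and matrices $U,U_0\in\mathbb R^{m\times d}$ such that
$$\|U\|,\|U_0\|\le1,\qquad \|U-U_0\|\le t,\qquad UW_1^\top=0,\qquad U_0(W_1^0)^\top=0,\qquad PU=U .$$
Given a test tuple, call $x$ *good* if it is typical, $\|(W_1-W_1^0)x\|\le2r_0$, and $\|P\delta_0^v(x)\|\ge\lambda/2$ for all probes $v$. Define
$$Y(x)=1\{x\text{ is good}\}\ \sup_D\big|\delta(\mathbf W,D)^\top Ux-\delta_0(x)^\top U_0x\big|,$$
where $D$ ranges over the $2\eta$-admissible gates for $z(\mathbf W,x)$.

Bounding $Y$ by Cauchy–Schwarz would lose a factor $\sqrt m$. The two orthogonality conditions remove this loss.

**Lemma 3 (Decoupling).** *Fix $\mathbf W^0$ with all $\|W_l^0\|\le3$, and fix a test tuple. If $x$ is standard Gaussian, then $\|Y(x)\|_{\psi_2}\le\Lambda\kappa$.*

*Proof.* Let $\delta_1(x)$ be $\delta(\mathbf W,D)$ for the exact gate of $z(\mathbf W,x)$. It is a function of $W_1x$.

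**Step 1: the exact gate.** Put
$$V_1(x)=U^\top\delta_1(x),\qquad V_0(x)=U_0^\top\delta_0(x),\qquad x''=x-\frac{\sqrt{1-\zeta^2}}\zeta\,g .$$
The vector $x''$ is independent of $x'$ and has covariance $\zeta^{-2}I$. Define
$$A_j=\langle V_j(x)-V_j(x'),x\rangle\quad(j=0,1),\qquad B=\langle V_1(x')-V_0(x'),x''\rangle .$$
Since $Ug$ is independent of $W_1g$, we have $\mathbb E_g\langle V_1(x'),g\rangle=0$. The same holds for $V_0$. Therefore
$$\langle V_1(x)-V_0(x),x\rangle=\mathbb E_g\,[A_1-A_0+B]. \tag{5}$$

Each of the three terms is a centered Gaussian under its own conditioning:

- $A_1$ given $(W_1x,g)$, with standard deviation $\|V_1(x)-V_1(x')\|$;
- $A_0$ given $(W_1^0x,g)$, with standard deviation $\|V_0(x)-V_0(x')\|$;
- $B$ given $x'$, with standard deviation $\|V_1(x')-V_0(x')\|/\zeta$.

Let $x$ be good. Except with probability $e^{-c\ell^2}$ over $g$, the input $x'$ is regular, $\|W_1^0g\|\le3\ell\sqrt m$, and $\|(W_1-W_1^0)g\|\le\ell\varepsilon\sqrt m$. In that case the forward passes of $\mathbf W$ and $\mathbf W^0$ on $x$ and $x'$ are $\kappa^4$-paths at $x$, for their respective weights. Also, $z(\mathbf W,x')$ is a $t$-path at $x'$. Since $t^{1/4}=\kappa\zeta$, Lemma 2 bounds all three standard deviations by $\Lambda\kappa$.

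Replace each term by zero whenever its standard deviation exceeds this bound. Each truncation is determined by the corresponding conditioning, so the truncated terms have $\psi_2$-norm at most $\Lambda\kappa$. By Jensen's inequality, so do their averages over $g$.

We always have $\|V_j\|\le4^L$. For good $x$, Cauchy–Schwarz therefore shows that truncation changes (5) by at most $4^LN^2e^{-c\ell^2}\le1/N$. Hence
$$\big\|1\{x\text{ is good}\}\,\langle V_1(x)-V_0(x),x\rangle\big\|_{\psi_2}\le\Lambda\kappa. \tag{6}$$

**Step 2: neurons near a kink.** Call a hidden neuron *undecided* if $|z_e(\mathbf W,x)|\le2\eta$. We select some undecided neurons by a rule that depends only on $W_1x$. Let $n_l(x)$ be the number selected in layer $l$.

In layer $1$, select a largest set of undecided neurons whose $j$ rows in $W_1$ span a parallelepiped of volume at least $(8m\eta)^j$. The empty set is allowed. By maximality, every other undecided row is within $8m\eta$ of the span of the selected rows. The Gaussian density bound gives
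$$\Pr(n_1=j)\le m^j(4\eta)^j(8m\eta)^{-j}=2^{-j}.$$

In each layer $l\ge2$, select all undecided neurons. For good $x$, Lemma 2 gives $n_l\le\sqrt t\,m$. Fix a set $F$ of $j\le\sqrt t\,m$ neurons in this layer.

Since $W_1W_1^\top\succeq P/16$, the vector $W_1x$ has the law of $w+(t/8)\xi$, where $\xi$ is standard Gaussian on the range of $P$ and is independent of $w$. Condition on $w$, and consider the ball obtained by requiring $\|\xi\|\le2\sqrt m$. Its complement has probability at most $e^{-m/2}$.

If the ball contains no point $W_1x^*$ with $x^*$ good, it contributes nothing. Otherwise fix such an $x^*$, and let $J_F$ be the block of $J_0(x^*)$ from layer $1$ to $F$. Goodness gives $s_j(PJ_F^\top)\ge\lambda/2$. Thus the range $\mathcal H$ of $PJ_F^\top$ has dimension $j$, and $\|J_Fv\|\ge\lambda\|v\|/2$ on $\mathcal H$.

Every point of the ball starts an exact forward pass that is a $t$-path at $x^*$. By (4) and Lemma 2(a), two such passes with $z_1-\tilde z_1\in\mathcal H$ satisfy
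$$\|z_F-\tilde z_F\|\ge\frac\lambda4\|z_1-\tilde z_1\| .$$
On each slice of the ball parallel to $\mathcal H$, the values of $\xi$ that make all of $F$ undecided therefore form a set of diameter at most $\Lambda\eta\sqrt j/t$. This set has $j$-dimensional Gaussian measure at most $(\Lambda\eta/t)^j$. Summing over $F$ gives
$$\Pr(x\text{ is good},\ n_l\ge j)\le e^{-m/2}+(m\Lambda\eta/t)^j\le2\cdot2^{-j}.$$
Combining the layers,
$$\Big\|1\{x\text{ is good}\}\sum_ln_l(x)\Big\|_{\psi_1}\le CL. \tag{7}$$

**Step 3: other admissible gates.** Let $x$ be good, let $D'$ be its exact gate, and let $D$ be $2\eta$-admissible. Telescoping gives
$$\delta(\mathbf W,D)-\delta_1(x)=\sum_lD_1'W_2^\top\cdots D_{l-1}'W_l^\top\,(D_l-D_l')\,W_{l+1}^\top D_{l+1}\cdots W_L^\top .$$
For a neuron $e$ in layer $l$, let $\phi_e$ be the corresponding column of $D_1'W_2^\top\cdots D_{l-1}'W_l^\top$. For $l=1$ this is a coordinate vector.

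The displayed difference is a combination of the $\phi_e$ with $e$ undecided. By Lemma 2, it has norm at most $\Lambda\kappa$, and its first-layer coefficients have absolute sum at most $\Lambda\sqrt m$.

Let $\mathcal V$ be the span of $U^\top\phi_e$ over the selected neurons. For every $w$ we have $\|U^\top w\|\le\|Pw\|\le4\|W_1^\top w\|$. Hence $U^\top\phi_e$ is within $32m\eta$ of $\mathcal V$ for each undecided neuron that was not selected. It follows that
$$\big|(\delta(\mathbf W,D)-\delta_1(x))^\top Ux\big|\le\Lambda\kappa\|P_{\mathcal V}x\|+\Lambda m^{3/2}\eta\sqrt d\le\Lambda\kappa\big(\|P_{\mathcal V}x\|+1\big).$$

The space $\mathcal V$ is determined by $W_1x$ and is orthogonal to the rows of $W_1$. Given $W_1x$, the vector $P_{\mathcal V}x$ is therefore standard Gaussian on $\mathcal V$. So $(\|P_{\mathcal V}x\|-\sqrt{\dim\mathcal V})_+$ has $\psi_2$-norm at most $C$. Together with (6) and (7), this proves the lemma. ∎

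**Lemma 4 (Uniform Comparison).** *With high probability, every test tuple satisfies*
$$\sum_i\ \sup_{\delta\in\partial_i(\mathbf W)}\big(\delta^\top Ux_i-\delta_0(x_i)^\top U_0x_i\big)^2\le\Lambda\kappa^2md,$$
*where the sum is over the interior $P$-spread samples.*

*Proof.* Condition on $\mathbf W^0$. Choose an $e^{-\ell^2}$-net of the test tuples whose points are themselves test tuples. Its logarithmic size is at most $\Lambda md$.

For each net point, Lemma 3 and the independence of the samples give
$$\Pr\Big(\sum_iY(x_i)^2>\Lambda\kappa^2(N+w)\Big)\le e^{-w}.$$
Since $N\le md$, a union bound gives $\sum_iY(x_i)^2\le\Lambda\kappa^2md$ throughout the net.

Passing from a tuple to its nearest net point changes each preactivation, and each expression inside $Y(x_i)$ with the gate held fixed, by at most $8^LN^Ce^{-\ell^2}\le\eta$. An $\eta$-admissible gate thus becomes $2\eta$-admissible. By Lemma 1(b), an interior $P$-spread sample becomes good. Finally, taking convex hulls does not increase the supremum. ∎

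The last lemma treats the ReLU subproblem, whose minimizer may jump between the two branches.

**Lemma 5 (Activation Step).** *Let $z$ minimize $\pi(z)=(z-w)^2+(a-\sigma(z))^2$ over $\mathbb R$. For any $z_0$, put $\beta=a-\sigma(z_0)$ and $\Delta=\pi(z_0)-\pi(z)$. Then*
$$\sqrt{\pi(z_0)}\le2|\beta|+\sqrt{2\Delta},\qquad |z-w-D\beta|\le\sqrt{2\Delta}$$
*for some $D\in[-2,2]$. If $|z_0|>2\sqrt{\pi(z_0)}$, one can take $D=1\{z_0>0\}$.*

*Proof.* Let $e=|z_0-w|-|\beta|$. If $e>0$, moving $z_0$ toward $w$ by $e/2$ lowers $\pi$ by at least $e^2/2$. Hence $e\le\sqrt{2\Delta}$, which proves the first inequality. The second follows because $|z-w|\le\sqrt{\pi(z_0)}$.

We also have $|z-z_0|\le2\sqrt{\pi(z_0)}$. So in the last case, $z$ and $z_0$ lie in the same open half-line. There $\pi$ is a quadratic with leading coefficient at least $1$ and critical point $z$. Thus $|z-z_0|\le\sqrt\Delta$, and $z-w=D(a-\sigma(z))$ with $D=1\{z_0>0\}$. ∎

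## B Proof of Theorem 1

We work on the events of Lemmas 1 and 4, which do not involve the labels. The rest of the argument is deterministic.

### Proof of Property 1

For interior $i$, the bounds on $\|\delta\|$ follow from Lemmas 1(c) and 2. If $S$ consists of at most $p$ non-interior samples, then
$$|S|\,r_0^2\le\|(W_1-W_1^0)X_S\|_F^2\le4\varepsilon^2md .$$
So there are at most $64\kappa^2d<p/4$ non-interior samples.

Let $P$ project onto the left singular vectors of $W_1$ with singular value at least $1/4$. Then $P\preceq16W_1W_1^\top$. Every unit vector $w\in\ker P$ has $\|(W_1-W_1^0)^\top w\|\ge1/4$, so $P$ has corank at most $16\varepsilon^2m$.

Let $S_0$ contain the samples that are not interior or not $P$-spread. Sort the other samples by decreasing $|\alpha_i|$. Let $S_j$ consist of $S_0$ and the first $jq$ of them, and put
$$A_j=\Big(\sum_{i\notin S_j}\alpha_i^2\Big)^{1/2}.$$
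For $j\le j_*=\lceil3\ell\rceil$ we have $|S_j|\le p$. We claim that
$$A_{j+1}\le\Lambda\|G\|_F/\sqrt d+\Lambda\kappa A_j\qquad(j<j_*). \tag{8}$$

**The signal at initialization.** Fix $S=S_j$, and take $T$ and $M$ from Lemma 1(d). Let $P'$ project away from the top $2r$ right singular vectors of $T$. By Lemma 1(c),
$$m\,s_{2r}(T)^2\ge\|TP'\|_F^2=\sum_{i\notin S}\alpha_i^2\|P'\delta_0(x_i)\|^2\ge\lambda^2A_{j+1}^2 .$$
Since $\sum_{n>r}s_n(T)\ge r\,s_{2r}(T)$ and $\sqrt N\le\kappa\sqrt{md}$, Lemma 1(d) gives
$$\sum_{n>r}s_n(M)\ge\sqrt{md}\,\big(A_{j+1}/\Lambda-\Lambda\kappa A_j\big). \tag{9}$$

**The test tuple.** Let $O$ be the partial isometry in the polar decomposition $M=(MM^\top)^{1/2}O$. Then $O\Pi_S^0=0$. Let $\Pi$ project onto the span of $\{x_i:i\in S\}$ and the rows of $W_1$. Since $\operatorname{rank}\Pi\le m+|S|=\operatorname{rank}\Pi_S^0$,
$$\|O\Pi\|_F^2\le\|(I-\Pi_S^0)\Pi\|_F^2\le\|\Pi_S^0(I-\Pi)\|_F^2\le4\varepsilon^2m .$$
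The last inequality uses $\Pi_S(I-\Pi)=0$, Lemma 1(a), and the identity
$$W_1^0(I-\Pi_S)(I-\Pi)=(W_1^0-W_1)(I-\Pi).$$

Thus at most $4\kappa^2m$ singular values of $O\Pi$ exceed $t$. Let $Q$ project onto the subspace of the range of $P$ that is orthogonal to their left singular vectors. Its corank is at most $4\kappa^2m+16\varepsilon^2m\le r$. Put
$$U_0=QO,\qquad U=QO(I-\Pi).$$
Then $(\mathbf W,P,U,U_0)$ is a test tuple, and $Ux_i=0$ for $i\in S$. Lemma 4 and Cauchy–Schwarz give
$$\sqrt m\,\|G\|_F\ge\langle G,U\rangle=\sum_{i\notin S}\alpha_i\delta_i^\top Ux_i\ge\langle M,U_0\rangle-\Lambda\kappa\sqrt{md}\,A_j .$$
Moreover,
$$\langle M,U_0\rangle=\operatorname{tr}\big(Q(MM^\top)^{1/2}\big)\ge\sum_{n>r}s_n(M).$$
With (9), this proves (8).

**The large coefficients.** Write $\|b\|_2^2=\sum_i\|b_i\|^2$. Since $\Lambda\kappa\le1/e$ and $A_0\le\Lambda\|b\|_2$, iterating (8) gives
$$A_{j_*}\le\Lambda\|G\|_F/\sqrt d+\Lambda N^{-3}\|b\|_2 .$$
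For $S=S_{j_*}$, Lemma 1(a) gives
$$\frac{\sqrt d}2\Big(\sum_{i\in S}\|b_i\|^2\Big)^{1/2}\le\Big\|\sum_{i\in S}b_ix_i^\top\Big\|_F\le\|G\|_F+\Lambda\sqrt N\,A_{j_*}.$$
Together these yield $\|b\|_2\le\Lambda(\sqrt N/d)\|G\|_F+\frac12\|b\|_2$, which is the second inequality in (1). The first follows from
$$\sum_i\|b_i\|\le\sqrt p\,\|b\|_2+\Lambda\sqrt N\,A_{j_*}. \qquad ∎$$

### Proof of Property 2

By Lemma 1(b), the initial residuals are at most $\ell$ in absolute value. This gives the claim about $E_0$.

The gradient of $R$ is Lipschitz with constant $H=N+1$. Optimality of the last $z_L$ update and the dual step give $u^k=-\nabla R(z_L^k)$ for every $k$. Since $R\ge0$, we have $\|u^k\|^2\le2HR(z_L^k)$.

During iteration $k$, put $\Phi=\mathcal L+\|u^k\|^2/(2\nu)$. Completing the square writes $\Phi$ as a sum of nonnegative terms: $R$, $\Omega$, the hidden penalties, and $\frac\nu2\|z_L-W_La_{L-1}+u^k/\nu\|^2$. At the start of any iteration, therefore,
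$$u^k=-\nabla R(z_L^k),\qquad 0\le R+\Omega\le\Phi\le2E_k. \tag{10}$$

Consider a moment of a safe iteration at which $\mathbf W\in\mathcal B$ and $\Phi\le2E_k$. Every constraint violation, and every excess $(\|(W_1-W_1^0)x_i\|-r_0)_+$, is at most
$$C\sqrt{E_k/\nu}\le\Lambda N^{-7/2}.$$
So the $i$th column of $z$ is a $t$-path at $x_i$. By Lemma 2(b), the columns of each $a_l$ with $l\ge1$ have norm at most $2\sqrt m$.

We also have $\|W_l\|\le4$ for $l\ge2$ and $\|X\|^2\le9N$. Hence $\tau$ and $\theta_l$ bound the Lipschitz constants of the corresponding block gradients. A gradient step thus lowers $\Phi$ by at least $\tau/2$ or $\theta_l/2$ times its squared length. A $z_L$ update lowers $\Phi$ by at least $\nu/2$ times its squared length, and the other $z_l$ updates do not raise it.

Since $\Phi\ge0$, each weight step has length at most $2\sqrt{E_0/\theta_l}\le\varepsilon/4$. By induction over the updates, the conditions $\mathbf W\in\mathcal B$ and $\Phi\le2E_k$ hold throughout the iteration. Each weight is updated twice, which gives the bound on $\|W_l^{k+1}-W_l^k\|_F$.

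The dual step raises $\mathcal L$ by
$$\frac{\|u^{k+1}-u^k\|^2}\nu\le\frac{H^2}\nu\|z_L^{k+1}-z_L^k\|^2\le\frac{4H^2}{\nu^2}\Delta_k\le\frac{\Delta_k}2 .$$

Finally, (4) and Lemma 2 give $\sum_i(f(\mathbf W^k,x_i)-z_{L,i}^k)^2\le\Lambda E_k/\nu$, while (10) gives $\|z_L^k-y\|^2\le4E_k$. These imply the bound on the training loss. ∎

### Proof of Property 3

We show that the backward sweep computes a generalized gradient to which Property 1 applies. Plain letters denote values at the start of iteration $k$, and bars denote values after the backward updates. A matrix is *negligible* if its Frobenius norm is at most $C\sqrt{\nu\Delta_k}$.

Put $\hat{\mathbf W}=(W_1,\bar W_2,\dots,\bar W_L)\in\mathcal B$ and
$$\gamma_L=\alpha=\nabla R(\bar z_L)=-u-\nu(\bar z_L-W_La_{L-1}),$$
$$\gamma_l=-\nu(\bar z_l-W_la_{l-1}),\qquad \beta_l=\nu(\bar a_l-\sigma(z_l))\qquad(l<L).$$

**The backward recursion.** The gradient used in the $a_l$ update is
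$$\nu(a_l-\sigma(z_l))+\bar W_{l+1}^\top\big(\gamma_{l+1}+\nu(\bar W_{l+1}-W_{l+1})a_l\big).$$
By the descent bounds above, this gradient is negligible. So are $\nu(\bar a_l-a_l)$ and $\nu(\bar W_{l+1}-W_{l+1})a_l$. Hence $\beta_l+\bar W_{l+1}^\top\gamma_{l+1}$ is negligible.

Apply Lemma 5 to each entry of the $z_l$ update. We obtain a gate $D^i$ for each sample such that
$$\gamma_{l,i}=D_l^i\,\bar W_{l+1}^\top\gamma_{l+1,i}+\xi_{l,i}, \tag{11}$$
where each matrix $\xi_l$ is negligible.

By (4) and Lemma 2, the $i$th column of $z$ is within $\Lambda N^{-7/2}\le\eta/2$ of $z(\hat{\mathbf W},x_i)$. In each use of Lemma 5 we also have $2\sqrt{\pi(z_0)}<\eta/2$. Therefore $D^i$ is $\eta$-admissible for $z(\hat{\mathbf W},x_i)$.

Put $\delta_i=\delta(\hat{\mathbf W},D^i)$. The recursion (11) is solved by $J(\hat{\mathbf W},D^i)^\top$, which has norm at most $\Lambda$. Thus
$$\sum_i\|\gamma_{1,i}-\alpha_i\delta_i\|^2\le\Lambda\nu\Delta_k,\qquad \|\gamma_l\|_F^2+\|\beta_l\|_F^2\le\Lambda\big(\|\alpha\|^2+\nu\Delta_k\big). \tag{12}$$

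Let $v_i=(W_1-W_1^0)x_i$ and $\mu_i=\nu(\|v_i\|-r_0)_+$. Define
$$b_i=\alpha_i\delta_i+\mu_i\frac{v_i}{\|v_i\|},\qquad G=\sum_ib_ix_i^\top,$$
where the second term of $b_i$ is zero for interior samples.

The gradient in the backward $W_1$ update is $\gamma_1X^\top+\nabla\Omega(W_1)$, and its squared norm is at most $2\theta_1\Delta_k$. By (12) and $\|X\|^2\le9N$,
$$\|G\|_F^2\le\Lambda\theta_1\Delta_k. \tag{13}$$

**The regularizer does not cancel the loss.** Every sample has $\|v_i\|\le2r_0$, so Lemma 2 gives $\|\delta_i\|\ge\lambda/2$. Suppose that $\mu_i>0$, so that $\|v_i\|>r_0$. Applying (4) and Lemma 2 to $z(\hat{\mathbf W},x_i)$ and $z^0(x_i)$ gives
$$\big|f(\hat{\mathbf W},x_i)-f(\mathbf W^0,x_i)-\delta_i^\top v_i\big|\le\Lambda t^{1/4}\|v_i\|+\Lambda\varepsilon\sqrt m\le\Lambda\kappa\|v_i\| .$$
We also have $|f(\hat{\mathbf W},x_i)-\bar z_{L,i}|\le1$, $|f(\mathbf W^0,x_i)-y_i|\le\ell$, and $r_0\ge\kappa^{-2}/4$. Hence $\delta_i^\top v_i$ is within $\Lambda\kappa\|v_i\|$ of $\bar z_{L,i}-y_i$, which has the sign of $\alpha_i$. Consequently,
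$$\alpha_i\,\delta_i^\top v_i/\|v_i\|\ge-\Lambda\kappa|\alpha_i|\ge-\tfrac12|\alpha_i|\,\|\delta_i\| .$$
This gives $\|b_i\|^2\ge\frac12(\alpha_i^2\|\delta_i\|^2+\mu_i^2)$. So for every $i$,
$$|\alpha_i|+\mu_i\le\Lambda\|b_i\|. \tag{14}$$

**The objective.** Put $F=R(\bar z_L)+\Omega(W_1)$. Just before the backward $W_1$ update, $\Phi\ge E_k-\Delta_k$.

At that moment, the quadratic term for the linear constraint of layer $l$ is $1/(2\nu)$ times the squared norm of $\gamma_l$ plus a negligible matrix. By the first inequality of Lemma 5, the activation penalty of layer $l$ is at most $C(\|\beta_l\|_F^2/\nu+\Delta_k)$. Using (12) and $\|\alpha\|^2\le2HF$, we obtain
$$E_k\le2F+\Lambda\Delta_k. \tag{15}$$

The function $\varphi$ is $1$-strongly convex with minimum zero, so $2\varphi\le(\varphi')^2$. Hence $F\le\sum_i(\alpha_i^2+\mu_i^2)$. By (14), the second inequality in (1), and (13),
$$F\le\Lambda N\theta_1\Delta_k/d^2 .$$
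With (15), this proves the first claim.

Now let $\chi=1$. Since $F\le2E_0\le N\ell^2$, every residual $w=\bar z_{L,i}-y_i$ has $|w|\le3\ell$. Convexity gives $\varphi(w)\le w\varphi'(w)\le3\ell|\alpha_i|$. The $i$th term of $\Omega$ is at most $\mu_i$. By (14), the first inequality in (1), and (13),
$$F\le\Lambda\sum_i\|b_i\|\le\Lambda\sqrt{N\theta_1\Delta_k/d}.$$
Since $\Delta_k\le2E_0\le\theta_1$, the term $\Lambda\Delta_k$ in (15) obeys the same bound. This proves the second claim and completes the proof of Theorem 1. ∎
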